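# Online Contract Design With Unknown Technology and Unknown Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *hidden-action principal-agent problem*, a principal pays for outcomes in order to influence an action she cannot see. Bollini, Castiglioni and Marchesi (2026) learn optimal contracts efficiently when the agent is risk neutral and every available action appears, with its cost, on a known list. We show that it suffices to know a list of $K$ *outcome distributions* containing the one induced by an optimal contract. The costs, all other actions, and the agent's utility for money may be unknown. We assume bounded payments, additively separable costs, and concave utilities whose slopes lie within a known factor $\kappa$ of each other. With $d$ outcomes and $T$ rounds, our algorithm is efficient and has regret $\widetilde{\mathcal O}(K^{1/18}d^2\kappa^{10/9}T^{17/18})$. We also prove three converses in this model, where unlisted actions are arbitrary. Every non-concave utility with bounded slopes forces linear regret for exponentially many rounds, even if it is known and $K=1$. A dependence on $\kappa$ is unavoidable for outcome-dependent utilities. Finally, if some outcome has zero reward, a set of candidate distributions permits polynomial learning exactly when its members with non-negligible reward can be approximated by a polynomially long list.

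## 1. Introduction

In the *hidden-action principal-agent problem* of Holmström (1979) and Grossman & Hart (1983), an agent privately chooses an action $a$, bears a cost $c_a$, and generates an outcome $\omega\sim F_a$ worth $r_\omega$ to a principal. The principal commits in advance to a *contract* $p$, which pays $p_\omega$ on outcome $\omega$. The agent maximizes $\mathbb E_{\omega\sim F_a}[U(p_\omega)]-c_a$, where $U$ is a concave utility for money. Concavity creates the basic trade-off of the theory: incentives expose the agent to risk, and the principal must pay for that risk.

A principal who hires on a labor platform rarely knows these primitives (Ho et al., 2014). She can instead try contracts for $T$ rounds and learn from the outcomes. Without further information, this takes time exponential in the number $d$ of outcomes, even for a risk-neutral agent (Zhu et al., 2023; Ai et al., 2026).

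Bollini et al. (2026) found a way around this barrier. Their principal knows $K$ candidate actions, of which an unknown subset is available, and achieves regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$. However, she must know the agent's preferences exactly: every cost is given, and $U$ is linear. Her list must also be complete. Outcome distributions can be estimated from performance records, but costs and risk attitudes are private, and the possible ways to shirk are hard to enumerate. This raises the following question:

*"How much must a principal know about an agent in order to learn an optimal contract in polynomial time?"*

### 1.1. Original Contributions

Our main result (Theorem 6.1) is that she only needs a short list containing the outcome distribution induced by an optimal contract. Our algorithm finds an $\epsilon$-optimal bounded contract in $K\cdot\mathrm{poly}(d,\kappa,1/\epsilon)$ rounds. It works for all concave utilities whose slopes lie within a known factor $\kappa$. These may be nonsmooth and may depend on the outcome. The agent may have infinitely many unlisted actions, and we impose no order or separation condition on the distributions.

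The main difficulty is that behavior need not identify the utility. We show that the principal can nevertheless always construct an approximate separating hyperplane for a suitable convex problem. For each outcome, she can either measure the marginal utility that she needs or remove that outcome from the hyperplane.

Section 7 shows that none of the three hypotheses can be dropped when unlisted actions are arbitrary.

- **Concavity.** For a fixed utility with bounded slopes, polynomial learning from a list is possible if and only if the utility is concave.
- **Bounded slopes.** For outcome-dependent utilities, $\Omega(\min\{\kappa,e^{d/8}\})$ rounds are necessary.
- **A short list.** If some outcome has zero reward, packing numbers characterize the candidate sets that permit polynomial learning.

The degree of our polynomial is large, and we do not claim that it is optimal.

### 1.2. Related Works

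The closest work is that of Bollini et al. (2026), from which we take the idea of a candidate list. For risk-neutral agents, polynomial guarantees are also known with constantly many actions (Bacchiocchi et al., 2024), and under stochastic dominance with diminishing returns (Chen et al., 2024).

Cohen et al. (2022) study an unknown concave utility. They assume stochastic dominance and relative risk aversion at most one, compete with a subclass of monotone contracts, and use exponentially many samples in $d$. Georgiadis & Powell (2022) improve a contract through experiments, given prior knowledge of the agent's monetary preferences. We know of no earlier polynomial guarantee for an unknown utility and an arbitrary technology.

Several of our ingredients have precedents. Fixing a target action and working in utility units is due to Grossman & Hart (1983). Roth et al. (2016) induce a target by gradient steps when the follower's utility is linear in the leader's decision. Bhaskar et al. (2014) induce target flows with the ellipsoid method. The potential in Lemma 4.1 is the matching loss of Auer et al. (1995), used as in mirror descent (Nemirovski & Yudin, 1983). Section 5 uses a finite-difference form of the classical Slutsky symmetry. Our lower bounds adapt the hidden-set technique of Svitkina & Fleischer (2011) and the perturbed equal-revenue instances of Kleinberg & Leighton (2003) and Zhu et al. (2023).

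## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

There is a set $\Omega$ of $d\ge2$ outcomes, with rewards $r\in[0,1]^d$. Contracts lie in $\mathcal P:=[0,1]^d$. The *technology* $A^\star$ is a nonempty compact set of actions $a=(F_a,c_a)$, with $F_a\in\Delta(\Omega)$ and $c_a\in\mathbb R$. To model a participation constraint, we also allow a refusal action with $F_a=0$. It produces no outcome, reward or payment.

The agent values a payment $x$ on outcome $\omega$ at $U_\omega(x)$. We write $U(p):=(U_\omega(p_\omega))_{\omega\in\Omega}$.

**Assumption 2.1.** Each $U_\omega:[0,1]\to\mathbb R$ is concave, and all its chord slopes lie in $[1/\kappa,1]$.

The upper bound of one is a normalization, since utilities and costs can be rescaled together. For the analysis, we extend $U_\omega$ to $\mathbb R$ with slope $1$ below zero and slope $1/\kappa$ above one. The extension is still concave.

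An action is *incentive compatible* (IC) under $p$ if it maximizes $\langle F_a,U(p)\rangle-c_a$. The agent plays an IC action $a(p)$, breaking ties in the principal's favor and then by a fixed rule. We set
$$F(p):=F_{a(p)},\qquad u^P(p):=\langle F(p),r-p\rangle,\qquad \mathrm{OPT}:=\max_{p\in\mathcal P}u^P(p).$$

### 2.2. Learning From a List of Distributions

The principal knows $r$, $\kappa$, and a list $L\subset\Delta(\Omega)$ of size $K$. In round $t$ she offers $p^t$ and observes the outcome's indicator vector $X^t$, which is zero after a refusal. Given the past, $X^t$ has mean $F(p^t)$. Her regret is
$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T u^P(p^t).$$

The list is *valid* if it contains $F(p)$ for some optimal contract $p$. To cover other lists, let $\mathrm{OPT}_\xi(L)$ be the maximum of $\langle F_a,r-p\rangle$ over pairs such that $a$ is IC under $p\in\mathcal P$ and $F_a$ is within $\ell_1$-distance $\xi$ of $L$. It is $-\infty$ if there is no such pair.

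### 2.3. Indirect Utility

The function $V(v):=\max_{a\in A^\star}\{\langle F_a,v\rangle-c_a\}$ is convex. If $a$ is IC under $p$, then
$$V(v)\ge V(U(p))+\langle F_a,v-U(p)\rangle\qquad\forall v\in\mathbb R^d.\tag{1}$$
This is the only property of the technology that the algorithm exploits.

We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $|v|_+:=\sum_\omega\max\{v_\omega,0\}$. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors. Running times count real arithmetic operations.

## 3. Toward an Efficient No-Regret Algorithm

### 3.1. A Naïve Approach

One might first estimate the utility and then optimize. But suppose there are two outcomes, two actions and a common utility $U_0$. The agent's choice depends on whether $U_0(p_2)-U_0(p_1)$ exceeds some threshold $c$. Replacing $U_0$ by $\chi\circ U_0$ changes no choice if $\chi$ is strictly increasing and $\chi(t+c)=\chi(t)+c$. When $U_0$ is smooth and strongly concave, small smooth perturbations of this kind preserve concavity. Thus even unlimited data may leave marginal utilities undetermined.

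### 3.2. Our Approach

Fix a target $f\in L$. We search over vectors $q$ of *payment caps*, asking whether $f$ can be induced by some contract $p\le q$. Concavity makes the set of sufficient caps convex, even though the set of contracts inducing $f$ need not be. We minimize $\langle f,q\rangle$ over this set using two procedures.

- `Query` tries to induce $f$ under given caps. It either earns the corresponding profit or reports which caps are too tight.
- `FindCut` converts such a report into a separating hyperplane in monetary units.

Given $\epsilon\in(0,1/5]$, we use the parameters
$$\lambda:=\frac\epsilon d,\quad \xi:=\frac{\epsilon^2}{4d\kappa},\quad J:=\Big\lceil2d(d+1)\ln\frac{2d}\epsilon\Big\rceil,\quad \nu:=\frac{\epsilon}{256d^2\kappa^2},\quad n:=\Big\lceil\frac{4J}\nu\Big\rceil,$$
$$\eta:=\frac\epsilon n,\quad \tau:=\frac{\eta}{8d\kappa},\quad m:=\Big\lceil\frac4{\nu\eta}\Big\rceil,\quad \zeta:=\frac1{m^2},\quad \rho:=\frac1{16Jd(m+1)}.$$
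They satisfy
$$\zeta\le5/m\le\tau\le\epsilon/(4\kappa).\tag{2}$$

**Definition 3.1.** A contract $p^\star\in\mathcal P$ is a *benchmark* for $f$ if some action $a^\star$ with $\|F_{a^\star}-f\|_1\le\xi$ is IC under $p^\star$.

## 4. Learning Under Payment Caps

### 4.1. Querying Caps

`Query` raises payments on outcomes that occur too rarely and lowers payments on those that occur too often. It also pushes down slightly on every payment above its cap.

**Algorithm 1** `Query`$(q)$, for $q\in\mathbb R^d$

1. Set $N:=\lceil12(d+\ln(2/\rho))/(\lambda\zeta)^2\rceil$, $\alpha:=\frac12\sqrt{d/N}$ and $p^1:=0$.
2. For $t=1,\dots,N$:
   - Offer $p^t$, observe $X^t$, and set $z^t_\omega:=\mathbb 1[p^t_\omega>q_\omega]$ for every $\omega$.
   - Obtain $p^{t+1}$ by clipping $p^t-\alpha(X^t-f+\lambda z^t)$ to $\mathcal P$.
3. Return $y:=\frac1N\sum_tz^t$.

A gradient step in money is a mirror-descent step in utility. The principal can therefore take this step without knowing the mirror map.

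**Lemma 4.1.** *With probability at least $1-\rho$, for both $w=U$ and $w=\mathrm{id}$,*
$$\frac1N\sum_{t=1}^N\big\langle F(p^t)-f+\lambda z^t,\;w(p^t)-w(p')\big\rangle\le\lambda\zeta\qquad\forall p'\in\mathcal P.\tag{3}$$

We call a query *accurate* if this event occurs.

### 4.2. Interpreting a Query

For the analysis, define
$$\phi(v):=\frac{V(v)-\langle f,v\rangle}{\lambda},\qquad \Psi(q):=\min_{v\in U(\mathcal P)}\big\{\phi(v)+|v-U(q)|_+\big\}.$$
The set $U(\mathcal P)$ is a box. The minimum is therefore a convex, coordinatewise nonincreasing function of $U(q)$. Since each $U_\omega$ is concave, $\Psi$ is convex in $q$.

**Lemma 4.2.** *If `Query`$(q)$ is accurate and returns $y$, then:*

1. *$\Psi(q)-\Psi(q')\le\langle y,U(q')-U(q)\rangle+\zeta$ for every $q'\in\mathbb R^d$.*
2. *$\langle y,U(p^\star)-U(q)\rangle\ge-\epsilon/(2\kappa)$ for every benchmark $p^\star$.*
3. *If $\|y\|_\infty\le1/2$, then $\frac1N\sum_tu^P(p^t)\ge\langle f,r-q\rangle-2\epsilon$.*

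Item 2 gives a hyperplane in utility units. To express it in money, we need ratios of marginal utilities on the support of $y$.

## 5. Finding Separating Hyperplanes

### 5.1. Scanning an Outcome

For $\ell\in(0,1]$, the procedure `Scan`$(x,j,\ell)$ queries the caps $x^h:=x+(h\ell/m)e_j$ for $h=0,\dots,m$. It returns the $j$-th coordinates $\beta_0,\dots,\beta_m$ of the answers.

**Lemma 5.1.** *Suppose these queries are accurate, and let $\sigma_h$ be the chord slope of $U_j$ on $[x^h_j,x^{h+1}_j]$. For all $0\le k<l\le m$,*
$$\Big|\Psi(x^k)-\Psi(x^l)-\frac\ell m\sum_{h=k}^{l-1}\sigma_h\beta_h\Big|\le\frac2m.$$

### 5.2. Releasing or Linking Outcomes

Suppose that the cap on outcome $i$ is too tight. We raise another cap $j$ and watch whether the two interact.

If they barely interact, we *release* $j$ by raising its cap to at least one. Cap $i$ remains too tight, and $j$ disappears from the hyperplane.

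Otherwise, we *link* $j$ to $i$. Consider the alternating sum of $\Psi$ over the corners of a rectangle in coordinates $i$ and $j$. Scanning one pair of sides expresses this sum as an observed number times a slope of $U_j$. Scanning the other pair does the same for $U_i$. Comparing the two expressions gives the ratio of the slopes.

**Algorithm 2** `FindCut`$(q,i)$

1. Draw $b$ uniformly from $\{q_i-\eta,\dots,q_i-n\eta\}$. Let $x$ be $q$ with coordinate $i$ replaced by $b$. Set $s:=e_i$.
2. For each $j\ne i$ in turn:
   - Let $\beta:=$ `Scan`$(x,j,1)$ and $\beta':=$ `Scan`$(x+\eta e_i,j,1)$.
   - For $0\le h\le m$, set $x^h:=x+(h/m)e_j$ and $G_h:=\frac1m\sum_{h'<h}(\beta_{h'}-\beta'_{h'})$.
   - *Release.* If $G_h<\tau$ for every $h$, set $l:=m$.
   - *Link.* Otherwise, let $l$ be the first index with $G_l\ge\tau$, and choose $k\in\arg\min_{h\le l}G_h$. For $h\in\{k,l\}$, let $Y_h$ be the mean of the first $m$ entries of `Scan`$(x^h,i,\eta)$. Set $s_j:=\eta(Y_k-Y_l)/(G_l-G_k)$.
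   - Update $x:=x^l$.
3. Let $y:=$ `Query`$(x)$ and return $g:=(s_jy_j)_{j\in\Omega}$.

The draw of $b$ is *regular* if the right derivative of $U_i$ falls by at most $\nu$ between $b$ and $b+\eta$. The falls over the $n$ possible intervals sum to at most one. Hence a draw is irregular with probability at most $1/(\nu n)\le1/(4J)$.

**Lemma 5.2.** *Suppose an accurate query at $q\in[0,2]^d$ returns a vector whose $i$-th coordinate exceeds $1/2$. If the draw in `FindCut`$(q,i)$ is regular and all its queries are accurate, then $g\ge0$, $g_i>0$, and*
$$\langle g,p^\star-q\rangle\ge-4\epsilon g_i\qquad\text{for every benchmark }p^\star.$$

## 6. Putting Everything Together

For each $f\in L$, we run the ellipsoid method over caps. We then test a sample of the contracts played under caps that were found sufficient. Appendix A gives the full algorithm.

**Theorem 6.1.** *Suppose Assumption 2.1 holds. Given $L$, $\epsilon\in(0,1/5]$ and $\delta\in(0,1)$, there is a polynomial-time algorithm that uses $\widetilde{\mathcal O}(Kd^{36}\kappa^{20}\epsilon^{-17})$ rounds and, with probability at least $1-\delta$, returns a contract $p$ with*
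$$u^P(p)\ge\max\{0,\mathrm{OPT}_\xi(L)\}-10\epsilon,\qquad \xi=\epsilon^2/(4d\kappa).$$
*If $L$ is valid, running it with suitable $\epsilon,\delta$ and then committing to $p$ gives*
$$R_T\le\widetilde{\mathcal O}\big(K^{1/18}d^2\kappa^{10/9}T^{17/18}\big).$$

The tolerance $\xi$ lets us discretize a known Lipschitz curve of distributions indexed by effort. It also lets us estimate the target from data. In particular, the principal can match the cheapest implementation of the agent's current behavior with no list at all.

**Corollary 6.2.** *Under Assumption 2.1, given only $r$, $\kappa$ and a contract $p^0$, the principal can find in $\mathrm{poly}(d,\kappa,1/\epsilon,\log(1/\delta))$ rounds a contract that, with probability at least $1-\delta$, earns at least*
$$\max\{\langle F(p^0),r-p\rangle:\ p\in\mathcal P,\ a(p^0)\text{ is IC under }p\}-10\epsilon.$$

**Remark 6.3.** The large exponent comes from `FindCut`. If $U$ is known, take $\zeta=\epsilon/(4\kappa)$ and $g_j=y_jU_j'(q_j)$, using right derivatives. Lemma 4.2 still holds, and its second item gives the conclusion of Lemma 5.2 directly. The algorithm then uses $\widetilde{\mathcal O}(Kd^5\kappa^2\epsilon^{-4})$ rounds and has regret $\widetilde{\mathcal O}(K^{1/5}d\kappa^{2/5}T^{4/5})$. This recovers the rate in $T$ of Bollini et al. (2026).

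## 7. Necessity of the Assumptions

Each bound below holds for every randomized algorithm and every $T$, on some member of a finite family of instances. The algorithm may know the family. The first two results are stated for even $d\ge4$.

**Theorem 7.1.** *Let all outcomes share a known utility $U_0$ that has chord slopes in $[1/\kappa,1]$ and is not concave. There is $\gamma>0$, depending only on $U_0$, and a family with a common valid list of size one on which*
$$R_T\ge\frac\gamma4\min\Big\{T,\Big\lfloor\tfrac12e^{2\gamma^2(d-2)}\Big\rfloor\Big\}.$$

Together with Theorem 6.1, this gives a dichotomy for utilities with bounded slopes. A concave utility permits polynomial learning even when it is unknown. Any other utility rules it out even when it is known. The hard instances have exponentially many unlisted actions.

**Theorem 7.2.** *For $\kappa\ge8$, there is a family with two actions, known outcome-dependent linear utilities satisfying Assumption 2.1, and a common valid list of size one, on which*
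$$R_T\ge\frac1{32}\min\Big\{T,\Big\lfloor\tfrac13\min\{\kappa,e^{(d-2)/8}\}\Big\rfloor\Big\}.$$

**Theorem 7.3.** *Suppose $r$ has a zero entry and $\gamma\in(0,1]$. Let $L$ be any list of $K$ distributions with expected rewards at least $\gamma$ and pairwise $\ell_1$-distances at least $\gamma$. There is a family of risk-neutral instances, with a continuum of actions, for which $L$ is valid and*
$$R_T\ge\frac{\gamma^3}{256d}\min\{T,\lfloor K/2\rfloor\}.$$

Now fix, for each $d$, a reward vector with a zero entry and a set $\mathcal F_d\subseteq\Delta(\Omega)$. Call this sequence *polynomially learnable* if, for some constant $c>0$, regret $\mathrm{poly}(d,\kappa)\,T^{1-c}$ is achievable over all instances that satisfy Assumption 2.1 and have an optimal contract inducing a member of $\mathcal F_d$. Let $M_d(\gamma)$ be the largest size of a list in $\mathcal F_d$ that satisfies the hypotheses of Theorem 7.3.

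**Corollary 7.4.** *The sequence is polynomially learnable if and only if $M_d(\gamma)\le\mathrm{poly}(d/\gamma)$.*

## 8. Conclusions

For a risk-averse agent with bounded marginal utilities, a short valid list of outcome distributions is enough to learn an optimal bounded contract in polynomial time. The principal needs no further knowledge of the agent's preferences or alternatives.

We leave open the best exponent of $T$, including whether an unknown utility makes it strictly worse. We also do not know the sample complexity for an unknown non-concave utility when *every* available action is listed, a case that Theorem 7.1 does not cover.

## A. Full Algorithm and Proof of Theorem 6.1

We use the standard ellipsoid step (Grötschel et al., 1988). Given an ellipsoid with center $q$ and a vector $g\ne0$, it computes an ellipsoid that contains the half on which $\langle g,q'-q\rangle\ge0$. The volume is multiplied by at most $e^{-1/(2(d+1))}$.

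**Algorithm 3** `MainAlgorithm`

1. Set $\mathcal C:=\{r\}$.
2. For each $f\in L$, perform $\lceil4\ln(2/\delta)\rceil$ *passes*. A pass starts from the ball of radius $\sqrt d$ around $\mathbf 1$ and makes $J$ ellipsoid steps. At center $q$, choose $g$ as follows.
   - If some $q_j<0$ or $q_j>2$, take $g=e_j$ or $g=-e_j$, respectively.
   - Otherwise, let $y:=$ `Query`$(q)$. If some $y_i>1/2$, take $g:=$ `FindCut`$(q,i)$, abandoning the pass if $g=0$.
   - If instead $\|y\|_\infty\le1/2$, *accept* $q$ and take $g:=-f$. Add to $\mathcal C$ a sample of $\lceil3/\epsilon\rceil$ contracts, drawn independently and uniformly from those played in this query.
3. Play each contract in $\mathcal C$ for $\lceil8\epsilon^{-2}\ln(4|\mathcal C|/\delta)\rceil$ rounds. Return the one with the best empirical profit.

*Proof of Theorem 6.1.* Suppose $\mathrm{OPT}_\xi(L)$ is finite. Let $(p^\star,a^\star)$ attain it, and let $f\in L$ be within $\xi$ of $F_{a^\star}$. Consider one pass for $f$. It makes at most $4Jd(m+1)$ queries and at most $J$ draws of $b$. With probability at least $1/2$, all queries are accurate and all draws are regular. Assume this event.

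The cube $Z:=p^\star+[4\epsilon,5\epsilon]^d$ lies in $[0,2]^d$, and hence in the initial ball. After $J$ steps, the ellipsoid has volume at most
$$(2\sqrt d)^d\,(\epsilon/(2d))^d<\epsilon^d=\mathrm{vol}(Z).$$
Some cut must therefore exclude a point of $Z$. Cuts at centers outside $[0,2]^d$ do not. Cuts from `FindCut` do not either, by Lemma 5.2. Hence some accepted $q$ satisfies $\langle f,q\rangle<\langle f,p^\star\rangle+5\epsilon$. By Lemma 4.2(3), the contracts of that query have average profit
$$\mu\ge\langle f,r-p^\star\rangle-7\epsilon\ge\mathrm{OPT}_\xi(L)-8\epsilon.$$

Profits lie in $[-1,1]$, so at least an $\epsilon/3$ fraction of these contracts earn at least $\mu-\epsilon$. The sample contains one with probability at least $1/2$. Thus each pass for $f$ adds a contract earning at least $\mathrm{OPT}_\xi(L)-9\epsilon$ with probability at least $1/4$. Some pass does so with probability at least $1-\delta/2$.

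In every case, $\mathcal C$ also contains $r$, which earns zero. By Hoeffding's inequality, all final estimates are within $\epsilon/2$ with probability at least $1-\delta/2$. This proves the profit guarantee.

We have $J=\widetilde{\mathcal O}(d^2)$, $m=\widetilde{\mathcal O}(d^6\kappa^4\epsilon^{-3})$ and $N=\widetilde{\mathcal O}(d^3m^4\epsilon^{-2})$. Step 2 therefore takes
$$\widetilde{\mathcal O}(KJdmN)=\widetilde{\mathcal O}(Kd^{36}\kappa^{20}\epsilon^{-17})$$
rounds, and Step 3 takes $\widetilde{\mathcal O}(Kd^2\epsilon^{-3})$. The computation amounts to $\mathcal O(d^2)$ operations per round on average.

For a valid list, $\mathrm{OPT}_\xi(L)=\mathrm{OPT}$. Take $\delta=1/(2T)$ and $\epsilon=(Kd^{36}\kappa^{20}/T)^{1/18}$. If $\epsilon>1/5$, the regret bound is trivial. Otherwise, exploration lasts $\widetilde{\mathcal O}(\epsilon T)$ rounds, each with regret at most two. The remaining rounds contribute at most $10\epsilon T+1$. ∎

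*Proof of Corollary 6.2.* If the agent refuses $p^0$, return $r$. Otherwise, $\mathcal O(d^2\xi^{-2}\log(d/\delta))$ plays of $p^0$ give an empirical distribution within $\xi$ of $F(p^0)$, with probability at least $1-\delta/2$. Apply Theorem 6.1 to this one-element list with failure probability $\delta/2$. ∎

## B. Proofs Omitted From Section 4

*Proof of Lemma 4.1.* For both choices of $w$, every $w_\omega$ is nondecreasing and $1$-Lipschitz. Fix $p'\in\mathcal P$ and define
$$B(p):=\sum_\omega\int_{p'_\omega}^{p_\omega}\big(w_\omega(x)-w_\omega(p'_\omega)\big)\,dx.$$
Then $0\le B\le d/2$ on $\mathcal P$. The gradient of $B$ is $w(p)-w(p')$, which is $1$-Lipschitz. Clipping to $\mathcal P$ moves coordinates toward $p'$, so it does not increase $B$.

The vector $D^t:=X^t-f+\lambda z^t$ has Euclidean norm at most $\sqrt2+\epsilon\le2$. Therefore
$$B(p^{t+1})\le B(p^t)-\alpha\langle D^t,w(p^t)-w(p')\rangle+2\alpha^2.$$
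Summing gives, on every sample path and for every $p'$,
$$\frac1N\sum_t\langle D^t,w(p^t)-w(p')\rangle\le\frac d{2\alpha N}+2\alpha=2\sqrt{d/N}.$$

It remains to bound $\frac1N\sum_t\langle F(p^t)-X^t,w(p^t)-w(p')\rangle$. This expression is affine in $w(p')$, so it is maximized at some $p'\in\{0,1\}^d$. For each such $p'$, the summands are martingale differences with conditional range of length at most two. By the Azuma–Hoeffding inequality, all $2^{d+1}$ averages, over the vertices and the two choices of $w$, are at most $\sqrt{2\ln(2^{d+1}/\rho)/N}$ with probability at least $1-\rho$.

The two bounds sum to at most $(2+\sqrt2)\sqrt{(d+\ln(2/\rho))/N}\le\lambda\zeta$. ∎

*Proof of Lemma 4.2.* Write $v^t:=U(p^t)$, $\bar v:=\frac1N\sum_tv^t$ and $O:=\frac1N\sum_t|v^t-U(q)|_+$. By (1) and the definition of $z^t$,
$$\lambda\big(\phi(v^t)-\phi(v)\big)\le\langle F(p^t)-f,v^t-v\rangle,\qquad \langle z^t,v^t-U(q)\rangle=|v^t-U(q)|_+.$$
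Substituting into (3) with $w=U$ and using convexity of $\phi$ gives
$$\phi(\bar v)+O\le\phi(v)+\langle y,v-U(q)\rangle+\zeta\qquad\forall v\in U(\mathcal P).\tag{4}$$
Convexity also gives $|\bar v-U(q)|_+\le O$.

*Item 1.* The left side of (4) is at least $\Psi(q)$. Choose $v$ attaining $\Psi(q')$. Since $y\in[0,1]^d$, we have $\langle y,v-U(q')\rangle\le|v-U(q')|_+$, and the claim follows.

*Item 2.* Let $v^\star:=U(p^\star)$. For every $v\in U(\mathcal P)$, inequality (1) gives
$$\phi(v)-\phi(v^\star)\ge\langle F_{a^\star}-f,v-v^\star\rangle/\lambda\ge-\xi/\lambda=-\epsilon/(4\kappa).$$
Since $\Psi(p^\star)\le\phi(v^\star)$, we obtain $\Psi(q)-\Psi(p^\star)\ge-\epsilon/(4\kappa)$. Now apply Item 1 with $q'=p^\star$ and use $\zeta\le\epsilon/(4\kappa)$.

*Item 3.* Taking $v=\bar v$ in (4) gives $O\le O/2+\zeta$, so $O\le2\zeta$. The slope bound then yields $\frac1N\sum_t|p^t-q|_+\le2\kappa\zeta$. Apply (3) with $w=\mathrm{id}$ and $p'=r$:
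$$\frac1N\sum_tu^P(p^t)\ge\frac1N\sum_t\langle f-\lambda z^t,r-p^t\rangle-\lambda\zeta\ge\langle f,r-q\rangle-2\kappa\zeta-\lambda d-\lambda\zeta.$$
The three error terms sum to at most $2\epsilon$. ∎

## C. Proofs Omitted From Section 5

Let $\sigma_k\ge\dots\ge\sigma_{l-1}\ge0$, and let $S_k,\dots,S_l$ be reals with $S_k=0$. Summation by parts gives
$$\sum_{h=k}^{l-1}\sigma_h(S_{h+1}-S_h)=\sigma_{l-1}S_l+\sum_{h=k+1}^{l-1}(\sigma_{h-1}-\sigma_h)S_h.$$
The coefficients on the right are nonnegative and sum to $\sigma_k$. Hence:

- **(S1)** The sum is at most $\sigma_k\max_hS_h$.
- **(S2)** If $0\le S_h\le S_l$ for every $h$, the sum lies in $[\sigma_{l-1}S_l,\ \sigma_kS_l]$.

*Proof of Lemma 5.1.* Applying Lemma 4.2(1) at both $x^h$ and $x^{h+1}$ gives
$$\frac\ell m\sigma_h\beta_{h+1}-\zeta\le\Psi(x^h)-\Psi(x^{h+1})\le\frac\ell m\sigma_h\beta_h+\zeta.$$
The slopes $\sigma_h$ are nonincreasing by concavity. Thus (S1), with $S_h=\beta_k-\beta_h$, gives $\sum_{h=k}^{l-1}\sigma_h(\beta_h-\beta_{h+1})\le1$. Summing the display over $h$ leaves an error of at most $\ell/m+m\zeta\le2/m$. ∎

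*Proof of Lemma 5.2.* Let $\theta_i$ be the right derivative of $U_i$ at $b$, and define
$$E(x):=\Psi(x)-\Psi(x+\eta e_i).$$
Consider the iteration for $j$, and let $\sigma_h$ be the chord slopes of $U_j$ along its first two scans. Applying Lemma 5.1 to both scans gives, for all $k<l$,
$$\Big|E(x^k)-E(x^l)-\sum_{h=k}^{l-1}\sigma_h(G_{h+1}-G_h)\Big|\le\frac4m.\tag{5}$$

**Step 1: cap $i$ remains tight.** For the initial $x$, convexity of $\Psi$ and Lemma 4.2(1) at $q$ give
$$E(x)\ge\Psi(q-\eta e_i)-\Psi(q)\ge\frac\eta{2\kappa}-\zeta.$$
Whether $j$ is released or linked, the chosen $l$ satisfies $\max_{h\le l}G_h\le\tau+1/m$. By (5), (S1) and (2), the iteration lowers $E$ by at most $\tau+5/m\le2\tau$.

At the final $x$, Lemma 4.2(1) gives $E(x)\le y_i\theta_i\eta+\zeta$. Combining these bounds and using $\zeta\le\tau$,
$$y_i\theta_i\ge\frac1{2\kappa}-\frac{2d\tau}\eta=\frac1{4\kappa}.\tag{6}$$
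In particular, $g_i=y_i>0$.

**Step 2: a link measures a ratio of slopes.** Suppose $j$ is linked with indices $k$ and $l$. Their choice ensures that $G_l-G_k\ge\tau$ and that $G_k\le G_h\le G_l$ for $k\le h\le l$. By (S2) and (5), there is $\theta_j\in[\sigma_{l-1},\sigma_k]$ with
$$|E(x^k)-E(x^l)-\theta_j(G_l-G_k)|\le4/m.$$

Since the draw is regular, all chord slopes of $U_i$ on $[b,b+\eta]$ are within $\nu$ of $\theta_i$. Lemma 5.1 therefore gives
$$|E(x^h)-\theta_i\eta Y_h|\le2/m+\nu\eta\qquad\text{for }h\in\{k,l\}.$$
Comparing the last two displays and dividing by $G_l-G_k$,
$$|\theta_is_j-\theta_j|\le\frac{8/m+2\nu\eta}{\tau}\le\frac{4\nu\eta}\tau=\frac{\epsilon}{8d\kappa}.\tag{7}$$
As $\theta_j\ge1/\kappa$, this also shows that $s_j>0$. Hence $g\ge0$.

**Step 3: the cut is valid.** Let $x$ be the final vector of caps. A released outcome has $x_j\ge1$, so $y_j=0$.

For a linked outcome, $\theta_j$ lies between two chord slopes of $U_j$ on $[q_j,x_j]$. It is therefore a supergradient of $U_j$ at some $t_j\in[q_j,x_j]$. Consequently,
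$$U_j(p_j^\star)-U_j(x_j)\le U_j(p_j^\star)-U_j(t_j)\le\theta_j(p_j^\star-t_j)\le\theta_j(p_j^\star-q_j).$$
For outcome $i$, since $x_i=b\ge q_i-\epsilon$,
$$U_i(p_i^\star)-U_i(x_i)\le\theta_i(p_i^\star-q_i+\epsilon).$$

Insert these bounds into Lemma 4.2(2) at $x$. Summing over $i$ and the linked outcomes,
$$\sum_jy_j\theta_j(p_j^\star-q_j)\ge-\frac\epsilon{2\kappa}-\epsilon y_i\theta_i.$$
By (7) and $|p_j^\star-q_j|\le2$, replacing each $\theta_j$ by $\theta_is_j$ changes the left side by at most $\epsilon/(4\kappa)$. Using (6),
$$\theta_i\langle g,p^\star-q\rangle\ge-\frac{3\epsilon}{4\kappa}-\epsilon y_i\theta_i\ge-4\epsilon y_i\theta_i.$$
Dividing by $\theta_i$ completes the proof. ∎

## D. Proofs Omitted From Section 7

The parameters in this appendix are unrelated to those of Section 3.2.

**Lemma D.1.** *Let $F^0:\mathcal P\to\Delta(\Omega)$ be a reference response, and draw an instance at random from a finite family. Call $p$ ordinary for the instance if $u^P(p)\le\mathrm{OPT}-\Gamma$ and $F(p)$ is within total variation distance $\beta_2$ of $F^0(p)$. Suppose each fixed $p$ is ordinary with probability at least $1-\beta_1$. Then every algorithm has, on some instance,*
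$$R_T\ge\frac\Gamma2\,T_0,\qquad T_0:=\min\Big\{T,\Big\lfloor\frac1{2(\beta_1+\beta_2)}\Big\rfloor\Big\}.$$

*Proof.* Run the algorithm against $F^0$, independently of the instance. The probability that one of its first $T_0$ contracts is not ordinary is at most $T_0\beta_1$. Couple the true run to this one, using the same internal randomness and a maximal coupling of outcomes. The probability that the runs first diverge at an ordinary contract within $T_0$ rounds is at most $T_0\beta_2$. Hence, with probability at least $1/2$, the first $T_0$ contracts of the true run are ordinary. Since $u^P(p)\le\mathrm{OPT}$ for every $p$, averaging over instances proves the claim. ∎

The next two proofs use a success outcome $\mathsf s$ with reward one, a failure outcome $0$, and $n=d-2$ signal outcomes. Failure and signals have reward zero. The instance is indexed by a uniformly random set $H$ of $n/2$ signals.

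We use Hoeffding's (1963) bound for sampling without replacement. A sum of $k$ draws from a population in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-2t^2/k}$, and the same holds for the lower tail.

*Proof of Theorem 7.1.* Normalize $U_0(0)=0$. A continuous function that is not concave is not midpoint concave. Thus there are $x_0<x_1$ such that
$$\mu:=\frac{U_0(x_0)+U_0(x_1)}2,\qquad \hat x:=U_0^{-1}(\mu)>\bar x:=\frac{x_0+x_1}2.$$
Set $\pi:=1/(2\kappa)$ and $\gamma:=\pi(\hat x-\bar x)$. Let $p^H$ pay $x_1$ on $H$, $x_0$ on the other signals, and zero elsewhere.

Action $a^\star$ has cost one. It yields success with probability $1/2$, each signal with probability $\pi/n$, and failure otherwise. For every set $C$ of signals, there is an action $a_C$ of cost $1-\pi b(C)$. It is obtained from $a^\star$ by moving mass $\pi$ from success, and all the mass on $C$, to failure. The reference technology and instance $H$ use, respectively,
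$$b^0(C):=\frac{\mu|C|}n-\gamma,\qquad b^H(C):=\min\Big\{b^0(C),\ \frac1n\sum_{j\in C}U_0(p^H_j)\Big\}.$$
Ties that remain after favoring the principal are broken by one fixed order on the actions.

With $v=U(p)$, the agent weakly prefers $a^\star$ to $a_C$ exactly when
$$v_{\mathsf s}-v_0+\frac1n\sum_{j\in C}(v_j-v_0)\ge b(C).\tag{8}$$
In instance $H$, action $a^\star$ is therefore IC under $p^H$, so $\mathrm{OPT}\ge1/2-\pi\bar x$. Every $a_C$ earns the principal at most $1/2-\pi\le1/2-\pi\bar x-\gamma$. Hence $\{F_{a^\star}\}$ is a valid list.

Now suppose $a^\star$ is IC under $p$ in the reference technology. Taking $C=\{j:v_j<\mu\}$ in (8) gives
$$\frac1n\sum_j\max\{\mu-v_j,0\}\le\gamma+p_{\mathsf s}.$$
Each signal satisfies $p_j\ge\hat x-\kappa\max\{\mu-v_j,0\}$. The expected payment is thus at least
$$p_{\mathsf s}/2+\pi\hat x-\pi\kappa(\gamma+p_{\mathsf s})=\pi\bar x+\gamma/2.$$
So every contract earns at most $1/2-\pi\bar x-\gamma/2$ in the reference technology.

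Finally, fix $p$. Passing from the reference technology to instance $H$ only raises costs. The chosen action therefore stays the same unless its own cost changes. For a fixed $C$, Hoeffding's bound gives $\Pr[b^H(C)\ne b^0(C)]\le e^{-2\gamma^2n}$. Apply Lemma D.1 with $\Gamma=\gamma/2$, $\beta_1=e^{-2\gamma^2n}$ and $\beta_2=0$. ∎

*Proof of Theorem 7.2.* Let the utility be $x/\kappa$ on success and failure, and $x$ on signals. Put $\sigma_j=1$ for $j\in H$ and $\sigma_j=-1$ for the other signals. The two actions are:

| Action | Success | Failure | Signal $j$ | Cost |
|---|---|---|---|---|
| $a^\star$ | $1/2$ | $3/8$ | $1/(8n)$ | $1/(2\kappa)$ |
| $a_H$ | $3/8$ | $1/2$ | $1/(8n)-\sigma_j/(\kappa n)$ | $0$ |

Action $a^\star$ is IC exactly when
$$\frac{p_{\mathsf s}-p_0}8+\frac1n\sum_j\sigma_jp_j\ge\frac12.$$
Paying one on $H$ and zero elsewhere satisfies this condition and earns $7/16$. Action $a_H$ earns at most $3/8$, so $\{F_{a^\star}\}$ is valid.

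A fixed $p$ makes $a^\star$ IC only if $\sum_{j\in H}p_j$ exceeds its mean by at least $3n/16$. This has probability at most $e^{-n/8}$. Let $F^0$ be the constant response given by the row for $a_H$ with $\sigma=0$. It is within total variation distance $1/(2\kappa)$ of $F_{a_H}$. Apply Lemma D.1 with $\Gamma=1/16$, $\beta_1=e^{-n/8}$ and $\beta_2=1/(2\kappa)$. ∎

*Proof of Theorem 7.3.* Write $L=\{f_1,\dots,f_K\}$, and let outcome $0$ have reward zero. Set $t:=\gamma/2$, $s:=\gamma^2/(32d)$ and $\theta:=ts/8$. The reference technology contains every $F\in\Delta(\Omega)$ with $\langle F,r\rangle\ge t$, at cost
$$c(F):=\langle F,r\rangle-t\ln\langle F,r\rangle+\theta\|F\|_2^2.$$
The agent's objective $\langle F,p\rangle-c(F)$ is strongly concave. It has a unique maximizer $F^0(p)$, and any other feasible $F$ is worse by at least $\theta\|F-F^0(p)\|_2^2$.

We first show that every contract earns at most $t+2\theta$ in this technology. Let $F=F^0(p)$. The claim is immediate if $\langle F,r\rangle=t$. Otherwise, moving $F$ toward $e_0$ is feasible, so the directional derivative is nonpositive:
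$$-t-2\theta\big(F_0-\|F\|_2^2\big)+p_0+\langle F,r-p\rangle\le0.$$
This proves the claim.

Instance $k$ adds an action with distribution $f_k$ and cost $c(f_k)-ts^2/2$. This action can be IC under $p$ only if
$$\|f_k-F^0(p)\|_2^2\le\frac{ts^2}{2\theta}=\frac{\gamma^2}{8d},$$
which implies $\|f_k-F^0(p)\|_1<\gamma/2$. For a fixed $p$, this holds for at most one $k$.

Consider the contract
$$p:=\Big(1-\frac{t(1+s)}{\langle f_k,r\rangle}\Big)r+2\theta f_k.$$
It lies in $\mathcal P$ because $2\theta\le t\le t(1+s)/\langle f_k,r\rangle\le1$. Write $z:=\langle F,r\rangle/\langle f_k,r\rangle$. At the reference costs, the agent's gain from choosing $F$ instead of $f_k$ is
$$t\big[\ln z-(1+s)(z-1)\big]-\theta\|F-f_k\|_2^2\le t\big(s-\ln(1+s)\big)\le ts^2/2.$$
The added action is therefore IC, and it earns the principal at least $t+ts-2\theta$. This exceeds $t+2\theta$ by $ts/2=\gamma^3/(128d)$. Any other IC action in instance $k$ is the reference response, so every optimal contract induces $f_k$ and $L$ is valid.

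Apply Lemma D.1 with uniform $k$, $\Gamma=\gamma^3/(128d)$, $\beta_1=1/K$ and $\beta_2=0$. ∎

*Proof of Corollary 7.4.* Suppose the sequence is polynomially learnable and $M_d(\gamma)\ge2$. Theorem 7.3 with $T=\lfloor M_d(\gamma)/2\rfloor$ gives $T^c\le\mathrm{poly}(d)/\gamma^3$. Hence $M_d(\gamma)\le\mathrm{poly}(d/\gamma)$.

Conversely, let $L$ attain $M_d(\xi)$ for $\xi=\epsilon^2/(4d\kappa)$. By maximality, every member of $\mathcal F_d$ with expected reward at least $\xi$ is within $\xi$ of $L$. Thus either $\mathrm{OPT}_\xi(L)=\mathrm{OPT}$ or $\mathrm{OPT}<\xi$. If $L$ is empty, the contract $r$ is $\xi$-optimal. Otherwise, Theorem 6.1 finds an $11\epsilon$-optimal contract in $\mathrm{poly}(d,\kappa,1/\epsilon,\log(1/\delta))$ rounds. Take $\delta=1/(2T)$ and $\epsilon=T^{-c}/5$ for a sufficiently small constant $c>0$, and commit to the contract found. The regret is $\mathrm{poly}(d,\kappa)\,T^{1-c}$. ∎
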